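# Projection-free Online Learning over Sets of Arbitrary and Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex losses, online Frank-Wolfe is known to attain $O(T^{2/3})$ regret over general convex sets and $O(\sqrt T)$ regret over strongly convex sets, using one linear optimization step in each of $T$ rounds. In this paper, we determine how the best possible regret depends on the curvature of the set. Let $\alpha(\delta)$ be the strong convexity of the set along chords longer than $\delta$. For every profile $\alpha(\cdot)$, we prove that the dimension-free minimax regret is $\min\{T^{2/3},\inf_\delta\max(\alpha(\delta)^{-1/2},(\delta T)^{2/3})\}$ up to a factor $O(\log T)$. Over $q$-uniformly convex sets our bounds match up to constants: the minimax regret is $\Theta(T^{(2q-4)/(3q-2)})$ for $q>2$ and $\Theta(\log T)$ for $q=2$. A single algorithm attains all these rates in linear time and memory, without being told the curvature. The lower bound holds for randomized algorithms, quadratic losses and any total number of oracle calls.

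## 1 Introduction

In online convex optimization (OCO), a player picks $x_t$ from a convex set $\mathcal K$ and then observes a convex loss $f_t$. Its performance after $T$ rounds is measured by the regret
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
If the losses are strongly convex, projected gradient descent guarantees $O(\log T)$ regret (Hazan, Agarwal, and Kale 2007). Since projections can be expensive, projection-free algorithms access $\mathcal K$ only by optimizing linear functions over it (Hazan and Kale 2012).

Wan and Zhang (2021) showed that the shape of $\mathcal K$ then matters. Their algorithm SC-OFW has regret $O(T^{2/3})$ on every set. On a strongly convex set the same algorithm has regret $O(\sqrt T)$, although it is not told the curvature. This raises three questions. How much is a given amount of curvature worth? Can one algorithm extract the full value of whatever curvature is present? And, as they ask at the end of their paper, does smoothness of the losses help?

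We address these questions by measuring curvature separately at each scale. Suppose that $\mathcal K$ is $\alpha$-strongly convex along chords longer than $\delta$, and arbitrary below that scale. Flatness at small scales then costs about $(\delta T)^{2/3}$ regret, while limited curvature at large scales costs about $\alpha^{-1/2}$. We propose a curvature-adaptive variant of online Frank-Wolfe (CA-OFW) that competes with the best choice of $\delta$. It takes accelerated steps on the dual of the SC-OFW surrogate, and keeps its iterates inside $\mathcal K$ by a margin that grows where those steps are slow.

Furthermore, we prove a lower bound for every curvature profile. It applies to randomized players who know the profile, and all its losses have the form $\frac12\|x-z_t\|^2$. Thus smoothness cannot improve the rates in Table 1. It also follows that the $T^{2/3}$ rate can be beaten exactly when the profile is positive at every scale, that is, under uniform convexity.

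| Algorithm | Condition on $\mathcal K$ | Regret | Lower bound |
|---|---|---|---|
| SC-OFW | none | $O(T^{2/3})$ | |
| SC-OFW | strongly convex | $O(\sqrt T)$ | |
| CA-OFW | no curvature | $O(T^{2/3})$ | $\Omega(T^{2/3})$ |
| CA-OFW | $q$-uniformly convex, $q>2$ | $O(T^{\frac{2q-4}{3q-2}})$ | $\Omega(T^{\frac{2q-4}{3q-2}})$ |
| CA-OFW | strongly convex | $O(\log T)$ | $\Omega(\log T)$ (classical) |
| CA-OFW | any profile $\alpha$ | $O(\rho_\alpha(T)\log T)$ | $\Omega(\rho_\alpha(T))$ |

*Table 1: Regret for strongly convex losses with one oracle call per round. CA-OFW is given a ball inside $\mathcal K$. The rate $\rho_\alpha$ is defined in (3).*

## 2 Related Work

For convex losses, online Frank-Wolfe has regret $O(T^{3/4})$ (Hazan and Kale 2012). Over strongly convex sets this was improved to $O(T^{2/3})$ by Wan and Zhang (2021), and to $\widetilde O(\sqrt T)$ by Mhammedi (2022). For strongly convex losses, the $O(T^{2/3})$ bound was also obtained by Garber and Kretzu (2021). Logarithmic regret is known over polytopes, with constants that depend on the dimension (Garber and Hazan 2016). Over curved sets, we know of no published bound for strongly convex losses that improves on those of SC-OFW.

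For convex losses over general sets, the $T^{3/4}$ rate was recently shown to be optimal (Sinha 2026; Weibel et al. 2026; Aggarwal 2026). Our lower bound builds on two of these works. As in Weibel et al., we use a randomly rotated chain of points that share a walk and have private coordinates, with losses that reward only the later points. As in Aggarwal, we require the player to be feasible on every set consistent with its observations. Their hard sets have flat faces, whereas ours must have a prescribed curvature at every scale.

In offline optimization, curvature speeds up Frank-Wolfe over strongly convex sets (Garber and Hazan 2015) and uniformly convex sets (Kerdreux, d'Aspremont, and Pokutta 2021). Pokutta (2026) computes projections by an accelerated dual method, and proves that the optimal error after $N$ calls over $q$-uniformly convex sets is $\Theta(N^{-(q+2)/(q-1)})$. See Grimmer and Liu (2026) for $q=2$. Running such a solver once per block of rounds and balancing the errors leads to the regret exponent $(2q-2)/(3q)$, which is larger than ours for every finite $q$.

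Our algorithm uses several known ideas. These are the dual view of regret (Shalev-Shwartz and Singer 2007), rescaling oracle outputs through a function of the gauge (Abernethy et al. 2018), monotone acceleration (Beck and Teboulle 2009), and the robustness of acceleration to a nonsmooth term (Lan 2012; Nesterov 2015).

## 3 Main Results

We first define the curvature profile, then present CA-OFW with its guarantees, and finally state the lower bound.

### 3.1 Preliminaries

All norms are Euclidean, $\mathbb B$ is the unit ball, and $\mathcal K$ is compact and convex. An oracle call with direction $w$ returns a point $v(w)\in\arg\max_{x\in\mathcal K}\langle w,x\rangle$. It therefore also gives $\sigma(w)=\langle w,v(w)\rangle$.

**Definition 1.** For $\delta>0$, let $\alpha_{\mathcal K}(\delta)$ be the largest $\alpha\ge0$ such that
$$\gamma x+(1-\gamma)y+\gamma(1-\gamma)\frac{\alpha}{2}\|x-y\|^2\,\mathbb B\subseteq\mathcal K\tag{1}$$
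for all $\gamma\in[0,1]$ and all $x,y\in\mathcal K$ with $\|x-y\|>\delta$. If there is no such pair, set $\alpha_{\mathcal K}(\delta)=\infty$. The nondecreasing function $\alpha_{\mathcal K}$ is the *curvature profile* of $\mathcal K$.

A set is $q$-uniformly convex if $\alpha_{\mathcal K}(\delta)\ge\alpha_0\delta^{q-2}$ for some $\alpha_0>0$ and all $\delta$. The case $q=2$ is strong convexity. Examples with $q>2$ include $\ell_q$ and Schatten-$q$ balls, for which $\alpha_0$ depends on the dimension. Definition 1 also covers sets with flat faces.

**Assumption 1.** $r\mathbb B\subseteq\mathcal K\subseteq D\mathbb B$ for known $r,D>0$.

**Assumption 2.** For every $t$ and $x\in\mathcal K$, the (sub)gradient $g$ of $f_t$ at $x$ satisfies $\|g\|\le G$ and $f_t(y)\ge f_t(x)+\langle g,y-x\rangle+\frac\lambda2\|y-x\|^2$ for all $y\in\mathcal K$. The constants $G,\lambda>0$ are known.

Let $L=G+2\lambda D$ and $\kappa=L/(\lambda r)\ge2$. For $u\ge1$, define
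$$\rho_{\mathcal K}(u)=\inf_{\delta>0}\max\left\{1,\ \sqrt{\frac{\lambda}{L\,\alpha_{\mathcal K}(\delta)}},\ \Big(\frac{\lambda\delta u}{L}\Big)^{2/3}\right\},$$
$$\bar\rho_{\mathcal K}(T)=\sup_{1\le u\le T}\rho_{\mathcal K}(u)\min\{\ln(eT),\ \ln^2(eT/u)\}.$$
Taking $\delta=2D$ gives $\rho_{\mathcal K}(u)\le u^{2/3}$. We always have $\bar\rho_{\mathcal K}(T)\le\rho_{\mathcal K}(T)\ln(eT)$. If $\rho_{\mathcal K}(u)=O(u^a)$ with $a>0$, the logarithm disappears and $\bar\rho_{\mathcal K}(T)=O(T^a)$.

### 3.2 CA-OFW for Unknown Curvature

Like SC-OFW, our algorithm keeps a sum $F_t$ of quadratic lower bounds on the losses. It also keeps a dual vector $w$, and plays the *unconstrained* minimizer of $F_t(x)+\langle w,x\rangle$. Such a point has small regret, and the difficulty is to make it feasible. The dual problem is least smooth when $w$ is small. However, this is also when shrinking $\mathcal K$ costs least. We therefore shrink each oracle output by an amount that decreases with $\sigma(w)$.

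The algorithm works in *runs*, each with a parameter $n$. Write $\ln^+=\max\{\ln,0\}$, and define
$$h(u)=\frac12\left[\frac1{\ln(eT)}+\Big(1+\frac14\ln^+\frac Tu\Big)^{-2}\right],\qquad m(u)=\Big(1-\frac{h(n)}2\Big)\frac{n^2}{u^2}+\frac{n\,h(u)}{2u}.$$
One oracle call at $w$ gives all of
$$U(w)=n+\frac{\sigma(w)}{LD},\qquad \zeta(w)=U(w)^{-1/2},\qquad \Phi(w)=LD\int_n^{U(w)}(1-m(u))\,du,$$
$$s(w)=\big(1-m(U(w))\big)v(w),\qquad c(w)=\langle w,s(w)\rangle-\Phi(w).$$
Here $\Phi$ is a smoothed version of $\sigma$, and $s(w)$ is the shrunken oracle output. Counting rounds from the start of the current run, let
$$A_t=\lambda(n+t),\qquad k_t=\frac{n\,h(n+t)}{25\kappa}\sqrt{n+t}\;\zeta_t,$$
$$d_t(w)=\min_{x}\{F_t(x)+\langle w,x\rangle\}-\Phi(w),\qquad H_t=F_t(p_t)+c_t-d_t(w_t).$$
The minimum is unconstrained, and $H_t$ is a duality gap.

**Algorithm 1: CA-OFW**

1. **Input:** $T,G,\lambda,r,D$. Set $n=75\kappa/h(1)$.
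2. **Start a run:** $F_0(x)=\frac{\lambda n}2\|x\|^2$, $w_0=p_0=0$, $c_0=0$, $\zeta_0=n^{-1/2}$.
3. **For** $t=0,1,\dots$, while rounds remain:
   - Play $x_{t+1}=p_t-(\nabla F_t(p_t)+w_t)/A_t$.
   - Set $\gamma=1/k_t$. Call the oracle at $a=(1-\gamma)w_t-\gamma\nabla F_t(p_t)$.
   - Set $(p_{t+1},c_{t+1},\zeta_{t+1})=(1-\gamma)(p_t,c_t,\zeta_t)+\gamma(s(a),c(a),\zeta(a))$.
   - Call the oracle at $a'=(1-\gamma)w_t-\gamma\nabla F_t(p_{t+1})$.
   - Receive the gradient $g_{t+1}$ at $x_{t+1}$. Set $F_{t+1}(x)=F_t(x)+\langle g_{t+1},x-x_{t+1}\rangle+\frac\lambda2\|x-x_{t+1}\|^2$.
   - Let $w_{t+1}$ maximize $d_{t+1}$ over $\{w_t,a'\}$.
   - If test (2) fails at index $t+1$, double $n$ and go to step 2.

The test is
$$\sqrt{2A_tH_t}\le5Lk_t.\tag{2}$$
The integral in $\Phi$ has a closed form. So each iteration needs two oracle calls and a constant number of vector operations.

Our first lemma holds for every convex set.

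**Lemma 1.** Every decision of Algorithm 1 lies in $\mathcal K$. A run with parameter $n$ has regret at most $4LDn$.

Curvature enters only through the second lemma.

**Lemma 2.** If (2) holds at index $t$ and $n\,h(n+t)>200\kappa\,\rho_{\mathcal K}(n+t)$, then (2) holds at index $t+1$.

Together, they give the following regret bound.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 ensures
$$R(T)\le12800\,\frac{L^2D}{\lambda r}\,\bar\rho_{\mathcal K}(T).$$

By grouping or repeating losses, the algorithm can be run with any oracle budget.

**Theorem 2.** For $3\le N\le2T$, CA-OFW can be run with at most $N$ calls so that
$$R(T)=O\Big(\frac{L^2D}{\lambda r}\cdot\frac TN\,\bar\rho_{\mathcal K}(N)\Big).$$
For $N=T$, it makes at most one call in every round. For $N>2T$, the bound holds with an additional term $O(\frac{L^2}\lambda\ln^2(\kappa N))$. The hidden constants are absolute.

### 3.3 A Lower Bound for Every Profile

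Fix a nondecreasing function $\alpha:(0,\infty)\to[0,1/8]$. Let $\mathcal C(\alpha)$ be the class of sets, in any finite dimension, with $\frac12\mathbb B\subseteq\mathcal K\subseteq2\mathbb B$ and $\alpha_{\mathcal K}\ge\alpha$. Define
$$\rho_\alpha(N)=\min\Big\{N^{2/3},\ \inf_{\delta>0}\max\big\{\alpha(\delta)^{-1/2},\ (\delta N)^{2/3}\big\}\Big\}.\tag{3}$$

A player knows $\alpha$, $T$ and $N$. It may randomize, it sees each loss function in full after playing, and it makes at most $N$ oracle calls at times of its choice. It has no other access to $\mathcal K$, and its decisions must be feasible almost surely on every set in $\mathcal C(\alpha)$.

**Theorem 3.** Let $T\ge1$ and $N\ge3$. For every such player, there are a set in $\mathcal C(\alpha)$ of dimension $\mathrm{poly}(N)$ and fixed losses $f_t(x)=\frac12\|x-z_t\|^2$ with $\|z_t\|\le5$ such that
$$\mathbb E[R(T)]\ge\frac{T}{9000N}\,\rho_\alpha(N).$$

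These losses satisfy Assumption 2 with $G=7$ and $\lambda=1$. Let $R^*_\alpha(T,N)$ be the minimax expected regret over $\mathcal C(\alpha)$ for these constants.

**Corollary 1.** The following statements hold, and CA-OFW attains every upper bound without knowing $\alpha$.

1. Let $\alpha(\delta)=\min\{1/8,\alpha_0\delta^{q-2}\}$ with $\alpha_0>0$. If $q>2$ and $3\le N\le2T$, then
$$R^*_\alpha(T,N)=\Theta\big(T\,N^{-\frac{q+2}{3q-2}}\big),\qquad\text{so that}\qquad R^*_\alpha(T,T)=\Theta\big(T^{\frac{2q-4}{3q-2}}\big).$$
For $N>2T$, the first formula holds up to an additive $O(\log^2N)$. If $q=2$, then $R^*_\alpha(T,T)=\Theta(\log T)$.
2. For every profile, $R^*_\alpha(T,T)$ is $\Omega(\rho_\alpha(T))$ and $O(\rho_\alpha(T)\log T)$, with absolute constants.
3. If $\alpha(\delta)>0$ for all $\delta>0$, then $R^*_\alpha(T,T)=o(T^{2/3})$. Otherwise, $R^*_\alpha(T,T)=\Theta(T^{2/3})$.

## 4 Theoretical Analysis

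This section proves Theorems 1 and 3 and the two lemmas above. The remaining proofs are in the appendix.

### 4.1 Proof of Theorem 1

Let $Q=\sup_{1\le u\le T}\rho_{\mathcal K}(u)/h(u)$. The definition of $h$ gives $Q\le2\bar\rho_{\mathcal K}(T)$. If $T<800\kappa Q$, then $R(T)\le2GDT\le1600LD\kappa Q$, which suffices.

Suppose that $T\ge800\kappa Q$. The function $h$ is constant on $[T,\infty)$, and $\rho_{\mathcal K}(2T)\le2^{2/3}\rho_{\mathcal K}(T)$. Hence $\rho_{\mathcal K}(u)<2Qh(u)$ on $[1,2T]$. Every run starts with $H_0=0$, so by Lemma 2 a run with $400\kappa Q\le n\le T$ is never abandoned.

The first parameter is at most $75\kappa Q$. Therefore all parameters are below $800\kappa Q$, and they sum to at most $1600\kappa Q$. Applying Lemma 1 to each run gives $R(T)\le6400LD\kappa Q$. ∎

### 4.2 Proof of Theorem 3

**Parameters.** Let $\rho=\rho_\alpha(N)$, which is at least $2$. Set
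$$k=\lfloor\rho/2\rfloor,\qquad J=\lceil8N/k\rceil,\qquad M=Jk,\qquad\ell=\frac1{50J},\qquad\varepsilon=\frac{\ell^2}k,\qquad\delta_0=\frac{k^{3/2}}N.$$
Then $k\ge\rho/4$, $M\ge8N$, $\delta_0\le1$, and $\frac{k}{450N}\le\ell\le\frac k{400N}$. Since $(\delta_0N)^{2/3}=k<\rho$, definition (3) forces $\alpha(\delta_0)^{-1/2}\ge\rho$. Thus
$$\alpha(\delta_0)\le\frac1{4k^2}.\tag{4}$$

**The sets.** Let $(y_1,\dots,y_J)$ and $(e_1,\dots,e_M)$ be independent, uniformly random orthonormal families in $\mathbb R^d$. With $j(i)=\lceil i/k\rceil$, define points of $\mathbb R^{2d}$ by
$$b_0=0,\qquad b_i=\Big(\ell\sum_{j\le j(i)}y_j,\ \ell\sqrt k\,e_i\Big)\quad(1\le i\le M),\qquad b_{M+1}=\Big(\ell\sum_{j\le J}y_j,\ 0\Big).$$
All of them have norm at most $1$. For a probability vector $\pi$ on $\{0,\dots,M+1\}$, write $b(\pi)=\sum_l\pi_lb_l=(b'(\pi),b''(\pi))$. For $\eta\in\mathbb R$ and $z\in\mathbb R^{2d}$, let
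$$\Psi(\eta,\pi,z)=\eta^2+\|z\|^2+\|z\|+\|b'(\pi)\|^2+\frac{\|b''(\pi)\|^2}{k^2}+3\varepsilon\sum_ll\,\pi_l.$$
For $0\le i\le M+1$, define the nested compact convex sets
$$\mathcal K_i=\{(\eta,\ b(\pi)+z):\ \Psi(\eta,\pi,z)\le1,\ \ \pi_l=0\text{ for all }l>i\}.$$
The true set is $\mathcal K_{M+1}$. We use two properties of this family.

**Lemma 3.** Each $\mathcal K_i$ is strongly convex and belongs to $\mathcal C(\alpha)$.

**Lemma 4.** Let $1\le i\le M$. Let $\theta=(\theta_0,\theta')$ be a unit vector with $\langle\theta',b_l-b_i\rangle\le\varepsilon/4$ for all $l>i$. Then the maximizer of $\langle\theta,\cdot\rangle$ over $\mathcal K_i$ is also its maximizer over $\mathcal K_{i'}$ for every $i'>i$.

By Lemma 3, nonzero queries have unique answers, and we normalize them to unit length. The zero query is answered by $0$.

**The losses.** For $1\le i\le M$, let
$$\xi_i=\Big(y_{j(i)},\ -\frac1{\sqrt k}\sum_{l\le i,\ j(l)=j(i)}e_l\Big).$$
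Then $\|\xi_i\|\le\sqrt2$. Moreover, $\langle\xi_i,b_l\rangle$ equals $0$ for $l\le i$, and equals $\ell$ for $l>i$. Set $i_t=\lceil tM/T\rceil$ and $f_t(x)=\frac12\|x-(4,\xi_{i_t})\|^2$.

With $o=(1,0)$, every $x=(\eta,b(\pi)+z)$ satisfies
$$f_t(x)-f_t(o)=\tfrac12\|x-o\|^2+3(1-\eta)-\langle\xi_{i_t},b(\pi)+z\rangle.$$
If $\Psi\le1$, then $\|z\|\le1-\eta^2\le2(1-\eta)$, so $\langle\xi_{i_t},z\rangle\le3(1-\eta)$. It follows that
$$f_t(x)-f_t(o)\ge0\ \text{ on }\mathcal K_{i_t},\qquad f_t(x)-f_t(o)\ge-\ell\ \text{ on }\mathcal K_{M+1}.\tag{5}$$
Let $\beta=J\ell^2+3\varepsilon(M+1)\le7J\ell^2\le1$. The point $x^*=(1-\beta,b_{M+1})$ lies in $\mathcal K_{M+1}$, and
$$f_t(x^*)-f_t(o)=\tfrac12(\beta^2+J\ell^2)+3\beta-\ell\le25J\ell^2-\ell=-\ell/2.\tag{6}$$

**What the player learns.** Consider a simulated game with a *level* $\Lambda$, initially $0$. Each call raises $\Lambda$ by one, up to $M+1$, and is then answered from $\mathcal K_\Lambda$. When $f_t$ is revealed, the level becomes $\max\{\Lambda,i_t\}$. If the transcript fits no instance, let the player continue in any fixed way within its budget.

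While $\Lambda\le i$, everything shown to the player is determined by $b_1,\dots,b_i$. So the query $\theta_i$ made at level $i$, taken as $0$ if there is none, is a function of these points and the player's random seed. Condition on them, and let $l>i+1$. The two halves of $b_l-b_{i+1}$ are then independent. Each is uniform on a centered sphere of radius at most $2$ in a subspace of dimension at least $d-M$. Hence
$$\mathbb E\langle\theta_i',b_l-b_{i+1}\rangle^2\le\frac4{d-M}.$$
Take $d=M+\lceil960M^2/\varepsilon^2\rceil$. By Chebyshev's inequality and a union bound over at most $M^2$ pairs $(i,l)$, all these inner products are at most $\varepsilon/4$ with probability at least $14/15$. Call this event $\mathcal E$.

Let $\Lambda_t$ be the level when $x_t$ is played. On $\mathcal E$, Lemma 4 shows that the simulated game coincides with the true game. It also shows that the transcript up to $x_t$ coincides with the one on $\mathcal K_{\Lambda_t}$ with the same losses. For fixed orthonormal families, the player is almost surely feasible on all the finitely many sets $\mathcal K_i$. Therefore $x_t\in\mathcal K_{\Lambda_t}$ almost surely on $\mathcal E$.

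**Counting rounds.** Call round $t$ *ahead* if $\Lambda_t>i_t$. In that case, every unit increase of the level from $i_{t-1}$ to $i_t+1$ was caused by a call.

- If $M\le T$, charge the round to the increase from $i_t$ to $i_t+1$. Each call is charged at most $\lceil T/M\rceil\le2T/M$ times.
- If $M>T$, charge the round to the increases from $i_{t-1}$ to $i_t$. There are at least $\lfloor M/T\rfloor\ge M/(2T)$ of them, and no other round is charged to them.

In both cases, at most $2NT/M\le T/4$ rounds are ahead. By (5) and (6), the regret is at least $\ell T/4$ on $\mathcal E$, and at least $-\ell T/2$ otherwise. Thus
$$\mathbb E[R(T)]\ge\frac{\ell T}5\ge\frac{kT}{2250N}\ge\frac{\rho T}{9000N}.$$
Some fixed choice of the orthonormal families attains at least this average. ∎

### 4.3 Proof of Lemma 1

**Properties of $h$ and $m$.** On $[1,\infty)$, the function $h$ is nondecreasing and at most $1$. Its logarithmic derivative is at most $1/(2u)$, so $h(u)/\sqrt u$ is nonincreasing. Also $\int_1^Th(u)\,du/u\le5/2$. The inequality $(1+x/4)^2\ge\frac34(1+x)$ gives $h(1)\le7/(6\ln(eT))$, and therefore
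$$n\ge64\kappa\ln(eT)\ge128.$$

On $[n,\infty)$, the function $m$ is positive and nonincreasing, with $m(n)=1$. Since $u^2m(u)$ is nondecreasing,
$$|m(u)-m(u')|\le\frac{2|u-u'|}{\max\{u,u'\}}.\tag{7}$$
Finally, $U\ge n$, $U(0)=n$, and $U$ is $(1/L)$-Lipschitz.

**The duality gap.** The function $1-m(u)+n^2/(2u^2)$ is nondecreasing. So the Bregman divergence of $u\mapsto\int_n^u(1-m)$ is at least that of $u\mapsto n^2/(2u)$. Since $\langle w,v(a)\rangle\le\sigma(w)$, we obtain for all $w,a$
$$\Phi(w)-\langle w,s(a)\rangle+c(a)\ge\frac{LDn^2}2\cdot\frac{(U(w)-U(a))^2}{U(w)\,U(a)^2}\ge\frac{LDn^2}2\big(\zeta(w)-\zeta(a)\big)^2.\tag{8}$$
The last step uses that the second fraction equals $(\zeta(a)^2-\zeta(w)^2)^2/\zeta(w)^2$. In particular, $s(a)$ is a subgradient of $\Phi$ at $a$.

We now argue by induction on $t$. Assume that $x_1,\dots,x_t\in\mathcal K$ and that all earlier steps had $\gamma\le1/2$. Let $\tau=n+t$.

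The triple $(p_t,c_t,\zeta_t)$ is a convex combination of triples $(s(a),c(a),\zeta(a))$, where $a$ ranges over $0$ and earlier queries. In particular, $p_t\in\mathcal K$. By (8) and Jensen's inequality,
$$E_t(w):=\Phi(w)-\langle w,p_t\rangle+c_t\ge\frac{LDn^2}2\big(\zeta(w)-\zeta_t\big)^2.\tag{9}$$
As $F_t$ has Hessian $A_tI$, we also have
$$F_t(p_t)+c_t-d_t(w)=\frac{\|\nabla F_t(p_t)+w\|^2}{2A_t}+E_t(w).\tag{10}$$

On $\mathcal K$, the gradients of $F_0,\dots,F_t$ have norm at most $L\tau$. The earlier queries and $w_t$ are convex combinations of $0$ and negatives of such gradients. So they all satisfy $U\le2\tau$. Consequently $\zeta_t\ge(2\tau)^{-1/2}$, and
$$k_t\ge\frac{n\,h(\tau)}{25\sqrt2\,\kappa}\ge\frac3{\sqrt2}>2.\tag{11}$$

**Feasibility.** Each $a$ in the combination above satisfies
$$m(U(a))\ge\frac n2\cdot\frac{h(U(a))}{\sqrt{U(a)}}\,\zeta(a)\ge\frac{n\,h(\tau)}{2\sqrt{2\tau}}\,\zeta(a).$$
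Let $\bar m$ be the corresponding average of $m(U(a))$. Then $p_t\in(1-\bar m)\mathcal K$ and $\bar m\ge8\kappa k_t/\tau$.

The point $x_{t+1}$ is played only if (2) holds at index $t$. So (9) and (10) give
$$\|x_{t+1}-p_t\|\le5Lk_t/A_t\le r\bar m.$$
Hence $x_{t+1}\in(1-\bar m)\mathcal K+\bar m\,r\mathbb B\subseteq\mathcal K$, which completes the induction.

**Regret.** The point $x_{t+1}$ minimizes $F_t(x)+\langle w_t,x\rangle$. Therefore
$$d_{t+1}(w_{t+1})\ge d_{t+1}(w_t)=d_t(w_t)-\frac{\|g_{t+1}\|^2}{2A_{t+1}}.$$
Suppose that the run lasts $t$ rounds. Since $d_0(w_0)=0$, we get $d_t(w_t)\ge-\frac{G^2}{2\lambda}\ln(eT)\ge-LDn/2$. For any $x\in\mathcal K$,
$$d_t(w_t)-F_t(x)\le\sigma(w_t)-\Phi(w_t)\le LD\int_n^{2(n+T)}m(u)\,du\le LD\Big(n+\frac n2\Big(\frac52+\ln4\Big)\Big)\le3LDn.$$
By Assumption 2, the regret of the run against $x$ is at most
$$F_0(x)-F_t(x)\le\frac{LDn}4+\frac{LDn}2+3LDn\le4LDn.\qquad∎$$

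### 4.4 Proof of Lemma 2

We drop the index $t$ from $p,c,\zeta,w,A,k,H$. Set
$$\tau=n+t,\qquad\varrho=\frac{n\,h(\tau)}{25\kappa},\qquad e=\nabla F_t(p)+w.$$
Then $k^2/A=\varrho^2\zeta^2/\lambda$. By (2) and (10), $\|e\|\le5Lk$.

**Step 1: $\zeta(a)$ is close to $\zeta$.** By (2), (9) and (10),
$$(\zeta(w)-\zeta)^2\le\frac{2H}{LDn^2}\le\frac{25L\varrho^2}{\lambda Dn^2}\,\zeta^2\le\frac{\zeta^2}{25\kappa}\le\frac{\zeta^2}{50}.$$
Moreover, $a=w-\gamma e$, so $|U(a)-U(w)|\le5\le U(w)/25$. These two bounds give
$$0.8\,\zeta\le\zeta(a)\le1.2\,\zeta.\tag{12}$$
This step uses only (2).

**Step 2: smoothness around $a$.** By assumption, $\varrho>8\rho_{\mathcal K}(\tau)$. So there is a $\delta>0$ such that, with $\alpha=\alpha_{\mathcal K}(\delta)$,
$$\varrho\ge8\max\Big\{1,\ \sqrt{\lambda/(L\alpha)},\ (A\delta/L)^{2/3}\Big\}.\tag{13}$$
Let $v=v(a)$, $v'=v(a')$ and $\Delta=\|a'-a\|$. Suppose that $a\ne0$ and $\|v-v'\|>\delta$. Apply (1) to this chord, use the optimality of $v$, and let the weight on $v$ tend to $1$. Together with the optimality of $v'$, this gives
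$$\frac\alpha2\|a\|\|v-v'\|^2\le\langle a,v-v'\rangle\le\langle a-a',v-v'\rangle.$$
Hence $\|v-v'\|\le\delta+2\Delta/(\alpha\|a\|)$ whenever $a\ne0$.

By (7), we have
$$1-m(U(a))\le\min\Big\{1,\frac{2\|a\|}{L\,U(a)}\Big\},\qquad|m(U(a'))-m(U(a))|\le\frac{2\Delta}{L\,U(a)}.$$
It follows, also when $a=0$, that
$$\|s(a')-s(a)\|\le\delta+\frac{2D+4/\alpha}L\,\zeta(a)^2\Delta\le\delta+\frac{k^2}{8A}\Delta.$$
The last inequality uses (12) and $\lambda(2D+4/\alpha)/L\le5\varrho^2/64$, which follows from (13). Since $s(a')$ is a subgradient of $\Phi$ at $a'$,
$$B:=\Phi(a')-\langle a',s(a)\rangle+c(a)\le\langle s(a')-s(a),a'-a\rangle\le\delta\Delta+\frac{k^2}{8A}\Delta^2.\tag{14}$$

**Step 3: the gap contracts.** Let $z=s(a)-p$. The updates give
$$a'=w-\gamma e-\gamma^2Az,\qquad\Delta=\gamma^2A\|z\|,\qquad e^+:=\nabla F_t(p_{t+1})+a'=(1-\gamma)(e+\gamma Az).$$
By (8), $E_t(w)\ge\langle w,z\rangle+c-c(a)$. Therefore
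$$E_{t+1}(a')=B+(1-\gamma)\big(\langle a',z\rangle+c-c(a)\big)\le B+(1-\gamma)\big(E_t(w)-\gamma\langle e,z\rangle-\gamma^2A\|z\|^2\big).$$
We also have
$$\frac{\|e^+\|^2}{2A}\le(1-\gamma)\Big(\frac{\|e\|^2}{2A}+\gamma\langle e,z\rangle+\frac{\gamma^2A}2\|z\|^2\Big).$$
Let $H^+=\|e^+\|^2/(2A)+E_{t+1}(a')$. Adding the last two bounds, and using $\gamma\le1/2$ and (14), we get
$$H^+\le(1-\gamma)H+B-\frac{k^2}{4A}\Delta^2\le(1-\gamma)H+\frac{2A\delta^2}{k^2}.$$
By (11) and (13), $k^3\ge(A\delta/L)^2$. Hence
$$2AH^+\le25L^2k^2-25L^2k+4L^2k\le L^2(5k-2)^2.$$

**Step 4: the new loss.** Passing from $F_t$ to $F_{t+1}$ changes the gradient at $p_{t+1}$ by at most $L$. By the choice of $w_{t+1}$, identity (10), and $E_{t+1}(a')\ge0$,
$$2AH_{t+1}\le(\|e^+\|+L)^2+2AE_{t+1}(a')\le\big(\sqrt{2AH^+}+L\big)^2\le L^2(5k-1)^2.$$
By (12), $\zeta_{t+1}\ge(1-\gamma/5)\zeta$. Since $h$ is nondecreasing,
$$\sqrt{2H_{t+1}}\le5L\Big(1-\frac\gamma5\Big)\frac{k_t}{\sqrt{A_t}}\le\frac{5Lk_{t+1}}{\sqrt{A_{t+1}}}.$$
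This is (2) at index $t+1$. ∎

## 5 Conclusion and Future Work

We have expressed the minimax regret of projection-free learning with strongly convex losses in terms of the curvature profile of the decision set. One algorithm attains it without knowing the profile. It is optimal up to constants for every order of uniform convexity, and up to a logarithmic factor for every profile.

Three limitations remain. We have not closed the logarithmic gap for profiles that are not powers. The matching bounds treat $G$, $\lambda$, $D$ and $r$ as constants, and we do not claim that the factor $D/r$ in Theorem 1 is optimal. Finally, the dimension of the hard sets grows with the budget, so the lower bound does not rule out better rates whose constants depend on the dimension.

## A Proof of Lemma 3

Taking $\pi_0=1$ shows that $\frac12\mathbb B\subseteq\mathcal K_i$. If $\Psi\le1$, then $\|(\eta,z)\|\le1$. Since $\|b(\pi)\|\le1$, we get $\mathcal K_i\subseteq2\mathbb B$. The bound $\|(\eta,z)\|\le1$ also gives the following fact.

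$(\ast)$ At a point with $\Psi\le1$, moving $(\eta,z)$ by a vector of norm $\mu\le1$ increases $\Psi$ by at most $2\mu+\mu^2+\mu\le4\mu$.

Take two points of $\mathcal K_i$ at distance $\Delta$, represented by $(\eta,\pi,z)$ and $(\tilde\eta,\tilde\pi,\tilde z)$. Set
$$S_1=(\eta-\tilde\eta)^2+\|z-\tilde z\|^2+\|b'(\pi)-b'(\tilde\pi)\|^2,\qquad S_2=\|b''(\pi)-b''(\tilde\pi)\|^2,$$
and $S=S_1+S_2/k^2$. Then $S_1+S_2\ge\Delta^2/2$ and $S_2\le2k\ell^2$.

The combination of the two representations with weights $\gamma$ and $1-\gamma$ satisfies $0\le\Psi\le1-\gamma(1-\gamma)S$. By $(\ast)$, the set $\mathcal K_i$ contains the ball of radius $\gamma(1-\gamma)S/4$ around the corresponding point.

We always have $S\ge\Delta^2/(2k^2)$. So (1) holds with constant $1/(4k^2)$ for every chord. If $\Delta>\delta_0$, then $\Delta\ge400\ell\sqrt k$, and
$$S\ge\Delta^2/2-2k\ell^2\ge\Delta^2/4.$$
So (1) holds with constant $1/8$ for these chords. By (4), the monotonicity of $\alpha$, and $\alpha\le1/8$, we conclude that $\alpha_{\mathcal K_i}\ge\alpha$. ∎

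## B Proof of Lemma 4

Let $(\eta,\pi,z)$ represent the maximizer over $\mathcal K_i$. Slater's condition holds. So there is a multiplier $\nu\ge0$, satisfying complementary slackness, such that this triple maximizes
$$\theta_0\eta+\langle\theta',b(\pi)+z\rangle-\nu\,\Psi(\eta,\pi,z)$$
over all $\eta$, all $z$, and all $\pi$ supported on $\{0,\dots,i\}$. Moving $(\eta,z)$ by $\theta$ and applying $(\ast)$ shows that $\nu\ge1/4$.

Let $P_l$ be the partial derivative of this concave function in $\pi_l$, divided by $\nu$. Note that $\|b''(\pi)\|^2/k^2=\varepsilon\sum_{l=1}^M\pi_l^2$. For $l>i$, we have $\pi_l=0$, and the first half of $b_l-b_i$ is orthogonal to $b'(\pi)$. Hence
$$P_l-P_i=\frac{\langle\theta',b_l-b_i\rangle}\nu+2\varepsilon\pi_i-3\varepsilon(l-i)\le\varepsilon+2\varepsilon-3\varepsilon=0.$$
Thus the first-order condition $P_l\le\sum_j\pi_jP_j$, which holds for $l\le i$, holds for every $l$. The same triple therefore maximizes the Lagrangian over the whole simplex. By complementary slackness, its point is optimal over $\mathcal K_{M+1}$, and hence over every $\mathcal K_{i'}$ with $i'>i$. ∎

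## C Proof of Theorem 2

**The case $N\le2T$.** Let $b=\lceil2T/N\rceil$. Run Algorithm 1 on the averages of $\lfloor T/b\rfloor\le N/2$ consecutive blocks of $b$ losses, keeping its decision fixed within each block. Play $0$ in the fewer than $b$ remaining rounds. The averages satisfy Assumption 2, and $\bar\rho_{\mathcal K}$ is nondecreasing. So Theorem 1 gives
$$R(T)\le12800\,b\,\frac{L^2D}{\lambda r}\,\bar\rho_{\mathcal K}(N)+bGD.$$
Neither call of an iteration depends on that iteration's loss. When $N=T$ we have $b=2$, so one call can be made in each round of the block.

**The case $N>2T$.** Let $b=\lfloor N/(2T)\rfloor$ and $T'=bT$. Run Algorithm 1 with horizon $T'$, presenting each loss $b$ times. In each real round, play the first of its $b$ decisions. The real regret is at most $1/b$ times the simulated regret, plus $G$ times the path length of the simulated decisions. It remains to bound this path length.

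Consider two consecutive decisions in one run, so that (2) holds at indices $t$ and $t+1$. They satisfy
$$x_{t+2}-x_{t+1}=-(g_{t+1}+w_{t+1}-w_t)/A_{t+1}.$$
By (12) and the properties of $h$, we have $k_{t+1}\le1.2k_t$. If $w_{t+1}=a'$, then
$$\|a'-w_t\|=\frac\gamma{1-\gamma}\|\nabla F_t(p_{t+1})+a'\|\le2\gamma(L+5Lk_{t+1})\le13L.$$
Each run therefore contributes at most $\frac{14L}\lambda\ln(eT')+D$, including the jump to $0$ at a restart.

Finally, suppose that $n>\max\{T',4(400\kappa)^3\}$. For all $t\le T'$,
$$n\,h(n+t)\ge n/2>200\kappa(2n)^{2/3}\ge200\kappa\,\rho_{\mathcal K}(n+t).$$
By Lemma 2, this run is the last. So there are $O(\ln(\kappa N))$ runs, which gives the additional term. ∎

## D Proof of Corollary 1

For $\mathcal K\in\mathcal C(\alpha)$ we have $\lambda/L=1/11$, and so $\rho_{\mathcal K}\le\rho_\alpha$. Part 2 now follows from Theorems 2 and 3.

For part 1 with $q>2$, the two terms in the infimum in (3) balance at $\delta=\Theta(N^{-4/(3q-2)})$. Hence $\rho_\alpha(N)=\Theta(N^{(2q-4)/(3q-2)})$. The exponent is positive, so $\bar\rho_{\mathcal K}(N)=O(\rho_\alpha(N))$, and Theorems 2 and 3 match.

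For $q=2$, the function $\rho_\alpha$ is bounded, so the regret is $O(\log T)$. The unit ball belongs to $\mathcal C(\alpha)$. On it, the minimax regret for losses $\frac12\|x-z_t\|^2$ with $\|z_t\|\le1$ is $\Omega(\log T)$, even when the set is known (Takimoto and Warmuth 2000). By Jensen's inequality, randomization does not help.

For part 3, suppose first that $\alpha$ is positive everywhere. Fixing $\delta$ in (3) gives $\limsup_{u\to\infty}\rho_\alpha(u)/u^{2/3}\le\delta^{2/3}$. As $\delta$ is arbitrary, $\rho_\alpha(u)=o(u^{2/3})$. Since $(u/T)^{2/3}\ln^2(eT/u)$ is bounded for $1\le u\le T$, we get $\bar\rho_{\mathcal K}(T)=o(T^{2/3})$ uniformly over $\mathcal C(\alpha)$.

Suppose instead that $\alpha(\delta_1)=0$ for some $\delta_1>0$. Then $\rho_\alpha(T)\ge(\min\{1,\delta_1\}\,T)^{2/3}$, and Theorem 3 gives $\Omega(T^{2/3})$. The matching upper bound follows from Theorem 2 and $\rho_{\mathcal K}(u)\le u^{2/3}$. ∎
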